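\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,url}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\e}{\varnothing}
\newcommand{\md}[1]{\langle #1\rangle}
\DeclareMathOperator{\sgn}{sgn}

\title{The Nash Equilibria of \textit{Baccara Chemin de Fer}\\ under Models B2 and B3}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ethier and Lee studied \textit{baccara chemin de fer} dealt without replacement from $d$ decks, with a commission $\alpha\in[0,1/10]$ on Banker wins. Under Model B2, in which only Banker sees the composition of his hand, they found all Nash equilibria. Under Model B3, in which both players do, they found an equilibrium but left its uniqueness open, even for $\alpha=0$.

We prove that their Model B3 equilibrium is the only one for all $d\ge1$ and $0\le\alpha\le1/10$, except at exactly 17 pairs $(d,\alpha)$, where we determine all equilibria. We also remove the bound on the commission. Under either model, for all $d\ge1$ and $0\le\alpha\le1$, Player has just one equilibrium strategy, and for each $d$ the Nash equilibrium is unique for all but finitely many $\alpha$.
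\medskip

\noindent\textbf{Classification}: MSC primary 91A05; secondary 91A60
\end{abstract}

\section{Introduction}

\textit{Baccara chemin de fer} was first solved by Kemeny and Snell (1957), who assumed that cards are dealt with replacement and that each player knows only the total of his hand. In the actual game, cards are dealt without replacement from a $d$-deck shoe and each player sees his own two cards. This is Model B3 of Ethier and G\'amez (2013), a $2^5\times2^{484}$ game. Their Model B2, a $2\times2^{484}$ game, differs in that Player knows only his total.

We recall the rules. A deck has sixteen cards of value 0 and four of each value $1,\ldots,9$, and totals are reduced modulo 10. Player and Banker each receive two hidden cards. Play stops at once if either total is 8 or 9. Otherwise Player takes a third card on 0--4, takes none on 6 or 7, and has a choice on 5. Banker sees that card, if there is one, and then decides freely whether to take a third card himself. The higher total wins one unit, and nothing is paid on a tie. The house keeps a fraction $\alpha$ of a Banker win. The case $\alpha=0$ is called the parlor game.

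For the parlor game, Model B2 was treated by Downton and Lockwood (1975) and settled for all $d$ by Ethier and G\'amez (2013), who also found a solution under Model B3. Ethier and Lee (2013) added a commission $\alpha<2/5$ to the Kemeny--Snell model. The closest earlier work is Ethier and Lee (2023), which assumes $0\le\alpha\le1/10$. Their Theorem 1 gives all equilibria under Model B2. Their Theorem 2 gives an equilibrium under Model B3, and 17 pairs $(d,\alpha)$ at which there are several. Whether Model B3 has any other equilibria was left open.

We show that it has none (Theorem~\ref{thm:small}). We also treat every $\alpha\in[0,1]$ under both models, proving that for each $d$ uniqueness fails for at most finitely many $\alpha$ (Theorems~\ref{thm:B2} and~\ref{thm:B3}).

The earlier proofs of uniqueness follow Banker's best response as Player's single mixing probability varies, an idea due to Foster (1964). Under Model B3 Player has five such probabilities. The new step is to rank Player's five hands of total 5, by the gain from drawing, simultaneously against a large set of Banker strategies. This confines Player to a one-dimensional path, along which Foster's idea can be used. Section~\ref{sec:lemmas} contains the estimates, and Sections~\ref{sec:B2} and~\ref{sec:B3} apply them to the two models.

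\section{Three Lemmas on the Gains from Drawing}\label{sec:lemmas}

Put $m:=4d$, so that the numbers of cards of values $0,\ldots,9$ form the vector $n:=(4m,m,\ldots,m)$. If $c$ is such a vector and $R$ is a list of cards, $c-R$ is what remains when they are removed. Let $\md{z}:=z\bmod 10$. We write a two-card hand as a pair of digits, so the hands of total 5 form the set $H:=\{05,14,23,69,78\}$. The number of ordered ways to deal the hand $j=uv$ from $c$ is $W_j(c):=2c_uc_v$ if $u\ne v$, and $c_u(c_u-1)$ if $u=v$. Let $V_s(c)$ be the sum of $W_j(c)$ over hands of total $s$. Expanding the products gives
\begin{equation}\label{V}
V_s(n-R)=\omega_sm^2-(2|R|+\pi_s+6R_s)m+\varepsilon_s(R).
\end{equation}
Here $\omega_0=25$ and $\omega_s=16$ otherwise, $\pi=(5,0,2,0,2,0,2,0,2,0)$, and $R_s$ counts the cards of value $s$ in $R$. The term $\varepsilon_s(R)$ is twice the number of unordered pairs from $R$ with total $s$, where a card may be paired with itself. Thus $\sum_s\varepsilon_s(R)=|R|(|R|+1)$.

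A Banker information set is a pair $I=(j,k)$, where $j$ is a hand of total $b\le7$ and $k\in\{0,\ldots,9,\e\}$ is Player's third card ($\e$ if he stands). Those with given $b$ and $k$ form the \textit{class} $[b,k]$. Payoffs depend on mixed strategies only through the drawing probabilities $x=(x_h)_{h\in H}$ and $y=(y_I)$. Such a vector comes from exactly one mixed strategy if at most one of its coordinates lies in $(0,1)$. Define
\[
\mu(x):=8(1-x_{05})+2\sum_{h\ne05}(1-x_h),\qquad F:=\{x:x_{05}=x_{69}=x_{78}=1\},
\]
and note that $\mu\le4$ on $F$.

Adding $\alpha/2$ to Banker's payoff and dividing by $1-\alpha/2$ makes a win worth 1, a loss worth $-1$, and a tie worth
\[
\theta:=\alpha/(2-\alpha)\in[0,1].
\]
In particular, $\alpha\le1/10$ means $\theta\le1/19$. Let $f(z):=\sgn z+\theta\,1_{\{z=0\}}$ and
\[
\gamma_{b,t}(l):=f(\md{b+l}-t)-f(b-t),\qquad G_{b,t}(c):=\sum_{l=1}^9c_l\,\gamma_{b,t}(l).
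\]
Then $\gamma_{b,t}\ge0$ if $t>b$ and $\gamma_{b,t}\le0$ if $t<b$. We write $G^0$ for $G$ at $\theta=0$.

Up to a positive factor, Banker's gain from drawing at $I$ is
\begin{equation}\label{B}
B_I(x,\theta)=K_I(\theta)-\sum_{h\in H}(1-x_h)N_{h,I}(\theta),\qquad K_I(\theta)=:P_I+\theta T_I,
\end{equation}
where, for $k\ne\e$ and $c=n-j-k$,
\begin{equation}\label{K}
K_I=\sum_{s=0}^5\sum_{l=1}^9c_l\,\gamma_{b,\md{s+k}}(l)V_s(c-l),\qquad N_{h,I}=W_h(c)G_{b,\md{5+k}}(c-h),
\end{equation}
and, for $k=\e$ and $c=n-j$,
\begin{equation}\label{Ke}
K_I=\sum_{s=6}^7\sum_{l=1}^9c_l\,\gamma_{b,s}(l)V_s(c-l),\qquad N_{h,I}=-W_h(c)G_{b,5}(c-h).
\end{equation}
Likewise, Player's gain from drawing at $h$ against a pure strategy $y$ is a positive multiple of
\begin{equation}\label{A}
A_h(y):=\sum_{j}W_j(n-h)\sum_{k,l=0}^9(n-h-j)_k\,(n-h-j-k)_l\,\varphi_j(k,l),
\end{equation}
where $j$ runs over hands of total $b\le7$ and
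\[
\varphi_j(k,l):=\sgn(\md{5+k}-\md{b+y_{j,k}l})-\sgn(5-\md{b+y_{j,\e}l}).
\]
We extend $A_h$ affinely to all $y$. Under Model B3, $(x,y)$ is a Nash equilibrium if and only if each player draws wherever his gain is positive and stands wherever it is negative.

Our reference strategy $y^\circ$ is Banker's rule in \textit{punto banco}. It draws always if $b\le2$, on $k\ne8$ if $b=3$, on $k\in\{2,\ldots,7,\e\}$ if $b=4$, on $k\in\{4,\ldots,7,\e\}$ if $b=5$, on $k\in\{6,7\}$ if $b=6$, and never if $b=7$. Put $\sigma_I:=2y_I^\circ-1$. We say that $y$ \textit{departs} at $I$ if $y_I\ne y_I^\circ$. By Equation~\eqref{A},
\begin{equation}\label{M}
A_h(y)=A_h(y^\circ)-\sum_IM_{h,I}(y_I-y_I^\circ),
\end{equation}
where
\begin{align*}
M_{h,(j,k)}&=W_j(n-h)\,(n-h-j)_k\,G^0_{b,\md{5+k}}(n-h-j-k)\qquad(k\ne\e),\\
M_{h,(j,\e)}&=-(13m-5)\,W_j(n-h)\,G^0_{b,5}(n-h-j).
\end{align*}
So a departure at $I$ lowers $A_h$ exactly when $\sigma_IM_{h,I}<0$. Finally, let
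\[
U:=[3,8]\cup[3,9]\cup[4,1]\cup[4,2]\cup[5,4]\cup[6,6]\cup[6,\e],
\]
and let $Y$ be the set of strategies that depart only within $U$.

Table~\ref{tab:K} results from substituting Equation~\eqref{V} into Equations~\eqref{K} and~\eqref{Ke}. Table~\ref{tab:A} results from Equation~\eqref{A}. To evaluate its inner sum, let $w:=n/m$, let $r_1,\ldots,r_4$ be the cards of $h$ and $j$, and put $\psi(k,l):=\varphi_j(k,l)+\varphi_j(l,k)$. The inner sum is then
\[
m^2\sum_{k,l}w_kw_l\varphi_j(k,l)-m\sum_lw_l\Big[\varphi_j(l,l)+\sum_i\psi(r_i,l)\Big]+\sum_{i\le i'}\psi(r_i,r_{i'}).
\]
The tables in this paper were computed by hand. Table~\ref{tab:K} is consistent with the 20 best-response-discontinuity curves that Ethier and Lee (2023) list for $d=6$, and Table~\ref{tab:A} reproduces their Banker mixing probabilities for $d\ge13$ under both models.

\begin{table}[H]
\caption{\label{tab:K}The cubics $P_I$ and $T_I$ for $I\in U$, given by their coefficients of $m^3,m^2,m,1$.}
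\[\small
\begin{array}{cll|cll}
\hline
I&P_I&T_I&I&P_I&T_I\\\hline
03,8&-5,55,-32,2&-55,33,0,-2&05,4&15,-97,28,6&-55,27,2,-2\\
12,8&-5,39,-32,6&-55,49,-12,-2&14,4&15,-383,268,-26&-55,71,-8,-18\\
49,8&-5,117,-68,2&-55,39,0,-2&23,4&15,-443,270,-8&-55,11,14,-4\\
58,8&-5,76,-65,6&-55,74,-5,-18&69,4&15,-104,49,-4&-55,30,1,-4\\
67,8&-5,85,-90,46&-55,29,-12,6&78,4&15,-79,48,-12&-55,55,-32,8\\\hline
04,1&5,-153,100,-18&-55,27,4,-2&06,6&5,57,-30,4&-145,147,-46,4\\
13,1&5,-125,116,-28&-55,87,-12,-12&15,6&5,2,-9,4&-145,74,-19,8\\
22,1&5,-81,164,-74&-55,11,-32,14&24,6&5,2,-23,6&-145,74,-17,6\\
59,1&5,-127,66,-8&-55,33,-2,-4&33,6&5,-208,135,-8&-145,74,7,0\\
68,1&5,157,-110,22&-55,39,0,-2&79,6&5,64,-31,0&-145,118,-39,0\\
77,1&5,173,-74,2&-55,5,14,-6&88,6&5,64,-29,0&-145,118,-41,0\\\hline
04,2&115,-307,174,-26&-55,107,-30,-2&06,\e&32,34,-26,4&-128,142,-42,4\\
13,2&115,-323,240,-50&-55,91,-28,-6&15,\e&32,-16,4,0&-128,88,-36,8\\
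22,2&115,-323,272,-60&-55,211,-32,-60&24,\e&32,-32,10,0&-128,104,-42,8\\
59,2&115,-293,128,-16&-55,113,-24,-12&33,\e&32,-96,26,-24&-128,104,-78,24\\
68,2&115,-12,-27,6&-55,110,-39,-2&79,\e&32,2,-26,8&-128,98,-42,8\\
77,2&115,13,-4,-12&-55,135,-32,-12&88,\e&32,32,-38,24&-128,104,-78,24\\\hline
03,9&105,-63,6,2&-55,53,-10,-2&58,9&105,-89,-8,12&-55,59,-36,8\\
12,9&105,-95,34,-4&-55,53,-34,8&67,9&105,-16,-23,12&-55,40,-23,8\\
49,9&105,-73,-20,12&-55,119,-32,-12&&&\\\hline
\end{array}
\]
\end{table}

\begin{table}[H]
\caption{\label{tab:A}The contribution of each Banker total $b$ to $A_h(y^\circ)$. The coefficient of $m^4$ is common to all $h$. The other entries are the coefficients of $m^3,m^2,m,1$.}
\[\scriptsize\arraycolsep=3pt
\begin{array}{crlllll}
\hline
b&m^4&h=05&h=14&h=23&h=69&h=78\\\hline
0&-325&671,-535,229,-40&268,-81,10,0&268,-81,10,0&268,-81,10,0&268,-81,10,0\\
1&-304&346,-146,20,0&204,74,-50,0&250,-54,12,0&298,-102,4,0&250,-40,2,0\\
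2&-400&488,-228,32,0&72,118,-58,14&382,-12,-46,0&488,-260,88,-6&440,-150,-2,0\\
3&-448&380,-110,16,0&-52,206,-42,0&-44,534,-198,0&396,-136,8,0&428,-210,30,0\\
4&0&-132,82,-16,0&-756,1032,-296,0&-884,790,-366,74&300,-356,80,0&492,-528,238,-26\\
5&-288&768,-680,236,-28&-460,556,-320,68&-492,608,-352,80&1076,-760,336,-68&1076,-760,336,-68\\
6&1584&-1440,402,-32,0&-2080,994,-160,0&-2224,1378,-498,80&-2050,640,-22,0&-1472,586,-100,0\\
7&1040&-790,176,-10,0&-1206,518,-80,0&-1414,676,-110,0&-790,150,0,0&-1180,300,0,0\\\hline
\text{sum}&859&291,-1039,475,-68&-4010,3417,-996,82&-4158,3839,-1548,234&-14,-905,504,-74&302,-883,514,-94\\\hline
\end{array}
\]
\end{table}

One consequence of Table~\ref{tab:K} will be used repeatedly:
\begin{equation}\label{mono}
\partial B_I/\partial\theta<0\qquad(I\in U,\ x\in F).
\end{equation}
Indeed, $T_I<0$ throughout $U$, and $N_{h,I}$ is nondecreasing in $\theta$ except in $[3,8]$ and $[6,\e]$. In those two classes $T_I<-36m^3$, while $N_{14,I}$ and $N_{23,I}$ have slopes at least $-18m^3$.

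The first lemma plays the role of the reduction by dominance that goes back to Kemeny and Snell (1957).

\begin{lemma}[Reduction]\label{lem:red}
Let $I=(j,k)\notin U$. Then $\sigma_IB_I(x,\theta)>0$, so that no best response departs at $I$, in each of the following cases.

$({\rm a})$ $k=\e$.

$({\rm b})$ $\mu(x)\le6$, and either $\theta\le3/7$ or $I\in[4,9]$.

$({\rm c})$ $\mu(x)\le2$ and $\theta\le5/6$.

$({\rm d})$ $I\notin[4,9]\cup[5,5]$, and a departure at $I$ lowers some $A_h$.
\end{lemma}

\begin{proof}
Let $k=\e$. For $b\le4$, drawing gains against every standing hand. For $b=7$ it loses against every standing hand, since $G_{7,7}\le2m-(7m-4)<0$. For $b=5$,
\[
\frac{B_I}{1+\theta}\ge\sum_{l=1}^4c_lV_6(c-l)+\sum_{l=2}^4c_lV_7(c-l)-80m^3.
\]
The two sums total at least $(7m-4)(16m^2-8m)$ if $j\in\{05,14,23\}$, and at least $7m(16m^2-14m)$ otherwise. Both bounds exceed $80m^3$. This proves (a).

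For $I=(33,7)$ we have $T_I\ge0$ and $N_{h,I}\le0$, so $B_I\ge P_I=45m^3-181m^2+122m-24>0$ for all $x$ and $\theta$. We exclude this set from now on.

Let $k\ne\e$, let $r_v$ count the cards of value $v$ among $j$ and $k$, and put $g(s,l):=\sigma_I\gamma_{b,\md{s+k}}(l)$, with positive and negative parts $g^\pm$. Then $\sigma_IB_I=\sum_{s,l}(m-r_l)g(s,l)V_s(c-l)$, provided $V_5$ is replaced by $\sum_hx_hW_h$, which lies between $V_5-\mu(x)m^2$ and $V_5$. Set $\rho:=m(2m-1)/7\ge4$ and
\[
(a_0,\ldots,a_5):=(87,56,54,56,54,a_5),
\]
where we may take $a_5=32$ if $\mu\le6$ and $a_5=48$ if $\mu\le2$. The ratio $(\omega m-\kappa)/(2m-1)$ is nondecreasing in $m$ when $\kappa\ge\omega/2$. Comparing it with its values at $m=4$ and $m=\infty$, we see from Equation~\eqref{V} that the weight of total $s$ lies between $\rho(a_s-6r_s-6\delta_{s,l})$ and $\frac72\rho\,\omega_s+\varepsilon_s$, where $\sum_s\varepsilon_s\le20$. Also $m(4-r_l)/4\le m-r_l\le m$. Hence $\sigma_IB_I\ge m\rho\Lambda/4$, where
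\begin{align*}
\Lambda&:=\sum_{s,l}(4-r_l)(a_s-6r_s-6\delta_{s,l})\,g^+(s,l)-D,\\
D&:=\sum_l\Big[14\sum_s\omega_s\,g^-(s,l)+20\max_sg^-(s,l)\Big].
\end{align*}
This bound does not involve $m$. Since $\sum_vr_v=3$, we have the further bound
\[
\Lambda\ge\Lambda':=4\sum_lE_l-3\max_lE_l-D,\qquad E_l:=\sum_sa_s\,g^+(s,l)-24\max_sg^+(s,l),
\]
which depends on $j$ only through $b$. Because $a_s\ge24$, $\Lambda'$ is nondecreasing in each $g(s,l)$. Indexing the sums by Banker's final total $\md{b+l}$, we conclude that $\Lambda'$ is nonincreasing in $b$ where $\sigma_I=1$ and nondecreasing in $b$ where $\sigma_I=-1$. So one evaluation bounds a whole range of $b$.

Table~\ref{tab:L} lists the resulting lower bounds $\lambda_0$ and $\lambda_1$ for $\Lambda$ at $\theta=0$ and $\theta=1$. For example, in class $[3,0]$ at $\theta=0$ we have $\sum E_l=954$, $\max E_l=180$, and $D=2914$, so $\Lambda'=362$.

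\begin{table}[H]
\caption{\label{tab:L}The bounds $\lambda_0,\lambda_1$ with $a_5=32$ (in brackets, with $a_5=48$). The outer columns give $\Lambda'$ at the displayed value of $b$. The middle column gives the minimum of $\Lambda$ over the hands $j$. From top to bottom, it is attained at $j=68$; $78$; $14$; $14$ (for $\lambda_0$) and $23$ (for $\lambda_1$); and $34$.}
\[\small
\begin{array}{c|ll|ll|ll}
\hline
k&b&\lambda_0,\lambda_1&b&\lambda_0,\lambda_1&b&\lambda_0,\lambda_1\\\hline
0&\le3&362,-460\ \ [842,84]&4&505,1284&\ge5&2879,3336\\
1&\le3&1732,952&&&\ge5&1768,2230\\
2&\le3&3110,2280&&&\ge5&578,1074\\
3&\le4&546,-284\ \ [642,-124]&5&543,1234&\ge6&3346,3842\\
4&\le4&3287,1144&&&\ge6&2172,2618\\
5&\le4&4024,5238&5&1986,-208&\ge6&814,1494\\
6&\le5&1594,2810&&&7&3140,3894\\
7&\le2&284,378&3\text{--}6&112,1484&7&627,2154\\
8&\le2&892,-42\ \ [1628,758]&4\text{--}7&694,-532\ \ [1078,-212]&&\\
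9&\le2&2679,1594&&&\ge4&670,1108\\\hline
\end{array}
\]
\end{table}

As $B_I$ is affine in $\theta$, it suffices that $(1-\theta)\lambda_0+\theta\lambda_1>0$. Every entry has $\lambda_0>0$ and $4\lambda_0+3\lambda_1>0$, and the entry covering $[4,9]$ has $\lambda_1>0$. This gives (b). Using the bracketed values where present, every entry has $\lambda_0+5\lambda_1>0$. This gives (c).

For (d), put $t:=\md{5+k}$. Apart from $[3,8]$ and $[4,9]$, the classes with $t=b$ are $[0,5]$, $[1,6]$, $[2,7]$, where $G^0_{b,t}>0$, and $[5,0]$, $[6,1]$, $[7,2]$, where $G^0_{b,t}\le0$. A departure in these lowers no $A_h$. So $t\ne b$, and the hypothesis forces $g(5,\cdot)\le0$. Then $a_5$ does not enter $\Lambda$, and the bound holds for every $x$. The entries with $\lambda_1<0$, other than $[5,5]$, cover only classes with $g(5,\cdot)\ge0$, where a departure lowers no $A_h$. Hence $\lambda_0,\lambda_1>0$ for $I$.
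\end{proof}

The class $[6,\e]$ governs the equilibrium. Put $I_0:=(06,\e)$ and $J:=\{(15,\e),(24,\e),(33,\e),(79,\e)\}$. We shall use three segments of Player strategies:
\[
L_0:=\{x:\text{all $x_h$ are equal}\},\qquad L_1:=\{x\in F:x_{23}=0\},\qquad L_2:=\{x\in F:x_{14}=1\}.
\]

\begin{lemma}[Banker's 6 when Player stands]\label{lem:six}
$({\rm a})$ If $B_I(x,\theta)\ge0$ for some $I\in[6,\e]$, then $\theta<3/7$ and $\mu(x)<6$.

$({\rm b})$ If $x\in F$, or if all $x_h\ge5/8$, then $B_I<B_{I_0}$ for $I\in J$.

$({\rm c})$ If $x_{14}=x_{23}=0$, then $B_I<0$ for all $I\in[6,\e]$.

$({\rm d})$ Let $I\in U\setminus J$, $I\ne I_0$. For each $i\in\{0,1,2\}$ there are at most two values of $\theta$ for which $B_I$ and $B_{I_0}$ have a common zero on $L_i$.
\end{lemma}

\begin{proof}
For $I=(j,\e)\in[6,\e]$ and $c=n-j-h$,
\begin{equation}\label{N6}
N_{h,I}=W_h(n-j)\,[2(c_4+\cdots+c_8)+(1-\theta)c_9]>0.
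\end{equation}
By Table~\ref{tab:K}, $P_I\le P_{I_0}\le39m^3$ and $T_I\le T_{I_0}\le-95m^3$.

(a) We have $K_{I_0}(\theta)\ge K_I(\theta)\ge0$, whereas $7K_{I_0}(3/7)=-160m^3+664m^2-308m+40<0$. So $\theta<3/7$. Suppose $\mu(x)\ge6$. If $j\ne15$, then $\sum_h(1-x_h)N_{h,I}\ge(6m^2-4m)(10m-8)\ge40m^3>P_I$. If $j=15$, the sum is at least $(6m^2-10m)(10m-6)$, which also exceeds $P_I$. Either way $B_I<0$, a contradiction.

(b) For $j=15,24,33,79$, the difference $P_{I_0}-P_I$ exceeds $42m^2$, $57m^2$, $117m^2$, $31m^2$, respectively. By Equation~\eqref{N6}, the sum of $(N_{h,I_0}-N_{h,I})^+$ over $h\in\{14,23\}$ is at most $22m^2$, $44m^2$, $44m^2$, $4m^2$. The sum over all $h$ is at most $88m^2$, $44m^2$, $44m^2$, $38m^2$, and in the second case it is multiplied by at most $3/8$.

(c) Each $B_I$ increases with $x$, so we may assume $x\in F$. By (b) and Inequality~\eqref{mono}, it suffices to take $j\in\{06,88\}$ and $\theta=0$. The two values are $-12m^3+46m^2-26m+4$ and $-12m^3+52m^2-38m+24$, both negative.

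(d) On $L_i$ write $B_I=u_I(\theta)-\xi v_I(\theta)$, where $\xi$ is the standing probability that varies. Thus $v_I$ is $\sum_hN_{h,I}$, $N_{14,I}$, or $N_{23,I}$. It suffices to show that $u_Iv_{I_0}-u_{I_0}v_I$, a polynomial of degree at most 2, is not identically zero. By Equation~\eqref{N6}, $v_{I_0}$ has a root $\hat\theta\in[9.5,13]$, and $u_{I_0}(\hat\theta)<0$. At $\hat\theta$, every $N_{h,I}$ is negative in $[3,8]$ and positive in $[3,9]$, $[4,1]$, $[4,2]$, $[5,4]$, and $[6,6]$. (In the last class, $G_{6,1}(c)=(\theta-1)c_5-2c_4$.) For $I=(88,\e)$, the difference $v_{I_0}-v_I$ is $32m^2-(14+2\theta)m$ on $L_0$ and $4m^2$ on $L_1$ and $L_2$. So $v_I(\hat\theta)\ne0$ in all cases.
\end{proof}

\begin{lemma}[Ranking of Player's hands]\label{lem:rank}
$({\rm a})$ If $y\in Y$, then $A_h(y)>A_{h'}(y)$ for $h\in\{05,69,78\}$ and $h'\in\{14,23\}$.

$({\rm b})$ If $y\in Y$ and $y_{33,\e}=0$, then $A_{14}(y)>A_{23}(y)$.

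$({\rm c})$ If $y$ is a best response to some $x$, then
\[
A_h(y)\ge A_h(y^\circ)-288m^4-\sum_{I\in[6,\e]}M_{h,I}\,y_I.
\]
If $x\in F$ and $h\in\{14,23\}$, then $288$ may be replaced by $224$.
\end{lemma}

\begin{remark}
Cards of values 1--4 are the ones that improve a total of 5, and the hands 14 and 23 remove two of them from the shoe. This accounts for the wide margin in (a). The margin in (b) is narrow, and its proof needs exact values.
\end{remark}

\begin{proof}
(a) By Table~\ref{tab:A}, $A_h(y^\circ)-A_{h'}(y^\circ)>2900m^3$. Let $M_I^*$ be the expression for $M_{h,I}$ with the cards of $h$ left in the shoe, the factor $13m-5$ being unchanged. In the classes $[3,8]$, $[3,9]$, $[4,1]$, $[4,2]$, $[5,4]$, $[6,6]$ we have $|G^0|\le\Gamma m$ with $\Gamma=4,11,7,5,1,3$, respectively. Removing $h$ lowers $\sum_jW_j\le16m^2$ by at most $10m$, lowers the count of $k$ by at most 1, and changes $G^0$ by at most 4. So the sum of $|M_{h,I}-M_I^*|$ over the class is at most $(26\Gamma+64)m^3$, for every $h\in H$.

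Outside $[3,8]$, both $M_{h,I}$ and $M_{h',I}$ lie between 0 and $M_I^*$, so the same bound applies to $|M_{h,I}-M_{h',I}|$. In $[3,8]$ we double it. In $[6,\e]$, departures lower $A_h-A_{h'}$ by at most
\[
\sum_{I\in[6,\e]}(M_I^*-M_{h',I})\le13m(4m\cdot11m+16m^2\cdot2)=988m^3.
\]
The total loss is at most $(336+350+246+194+90+142+988)m^3=2346m^3$.

(b) By Table~\ref{tab:A}, $A_{14}(y^\circ)-A_{23}(y^\circ)=148m^3-422m^2+552m-152$. A full departure at $I$ lowers this by $\sigma_I(M_{23,I}-M_{14,I})$. Apart from $(33,\e)$, the sets in $U$ for which this amount is positive are the following.
\[
\begin{array}{ll@{\qquad}ll}
(03,8):&8m^2(3m-2)&(05,4):&16m^2(m-1)\\
(49,9):&10m(m-1)(2m-1)&(14,4):&2(m-1)(m-2)(4m-3)\\
(22,1):&2m(m-1)(4m-3)&(23,4):&2m(m-1)\\
(04,2):&8m^2(m-1)&(69,4),(78,4),(33,6):&4m^2(m-1)\text{ each}
\end{array}
\]
The amounts sum to $96m^3-124m^2+48m-12$. Hence $A_{14}(y)-A_{23}(y)\ge52m^3-298m^2+504m-140$, which equals 436 at $m=4$ and is positive for $m\ge8$.

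(c) Departures in $[3,9]$, $[4,2]$, and $[5,4]$ raise $A_h$. By Lemma~\ref{lem:red}(d), those that lower it lie in $[6,\e]$ or in $[3,8]$, $[4,1]$, $[4,9]$, $[5,5]$, $[6,6]$. In these five classes $|G^0|\le\Gamma m$ with $\Gamma=4,7,3,1,3$, and each class costs at most $16\Gamma m^4$. If $x\in F$, then $[4,9]$ drops out by Lemma~\ref{lem:red}(b). If $h\in\{14,23\}$, we may take $\Gamma=3$ in $[3,8]$.
\end{proof}

\section{Model B2}\label{sec:B2}

Under Model B2, Player is restricted to $x=(p,\ldots,p)\in L_0$, so $\mu(x)=16(1-p)$. His gain from drawing on 5 is a positive multiple of $\bar A:=4A_{05}+A_{14}+A_{23}+A_{69}+A_{78}$, and
\[
\bar A(y^\circ)=6872m^4-6716m^3+1312m^2+374m-124.
\]
Put $S_I:=\sum_hN_{h,I}$, and let $(x,y)$ be any equilibrium.

Suppose $B_{I_0}<0$. By Lemma~\ref{lem:six}(a) and (b), Banker stands throughout $J$. Since $M_{h,(88,\e)}\le143m^4$, Lemma~\ref{lem:rank}(c) gives $\bar A(y)\ge\bar A(y^\circ)-8(288+143)m^4>0$. Therefore $p=1$.

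Suppose $B_{I_0}>0$. Then $\mu(x)<6$ and $y\in Y$, by Lemmas~\ref{lem:six}(a) and~\ref{lem:red}(b). Since $S_{I_0}\ge(16m^2-4m)(10m-6)>127m^3$, we have $1-p<(39-95\theta)/127$. Table~\ref{tab:K} shows that
\begin{equation}\label{3942}
K_I\ge(80-55\theta)m^3\ \text{ on }[3,9],\qquad K_I\ge(34-55\theta)m^3\ \text{ on }[4,2],
\end{equation}
while $S_I\le192m^3$ and $S_I\le96m^3$, respectively. So Banker draws throughout these two classes, and the only departures that raise $\bar A$ lie in $[5,4]$. Subtracting the effect of the draw at $I_0$, we get
\[
\bar A(y)\le\bar A(y^\circ)+128m^4-8m(13m-5)(88m^2-55m+9)<0.
\]
Then $p=0$, contradicting $\mu(x)<6$.

It follows that $p=\min\{1,\,1-K_{I_0}/S_{I_0}\}$. In terms of $d$ and $\alpha$,
\begin{equation}\label{pB2}
p=\min\bigg\{1,\ \frac{(8d-1)(12d-1)(24d-1)-2\alpha d(128d^2-8d+1)}{2d(1408d^2-220d+9)-2\alpha d(768d^2-116d+5)}\bigg\}.
\end{equation}

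Now consider Banker. If $p=1$, then $y$ is determined and pure unless some $K_I(\theta)=0$. This happens for finitely many $\theta$, because $T_I<0$ on $U$ and $P_I\ne0$ off $U$ by Lemma~\ref{lem:red}. If $p<1$, then $B_{I_0}=0$. Hence $p>5/8$, $\bar A(y)=0$, and $B_I\ne0$ on $J$ and off $U$. By Lemma~\ref{lem:six}(d), for all but finitely many $\theta$ Banker is indifferent only at $I_0$, and then the equation $\bar A(y)=0$ determines $y_{I_0}$. An equilibrium exists (Nash, 1951), so we arrive at the following result.

\begin{theorem}\label{thm:B2}
Under Model B2, let $d\ge1$ and $0\le\alpha\le1$. In every Nash equilibrium, Player draws on $5$ with the probability in Equation~\eqref{pB2}. For each $d$, the Nash equilibrium is unique for all but finitely many $\alpha\in[0,1]$.
\end{theorem}

For $\alpha\le1/10$ this is contained in Theorem 1 of Ethier and Lee (2023), where the fraction in Equation~\eqref{pB2} already appears.

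\section{Model B3}\label{sec:B3}

Let $(x,y)$ be any equilibrium under Model B3. We first confine $x$ to a path and then locate it, treating $d\ge2$ and $d=1$ separately. After that we turn to Banker.

\paragraph{Reduction to a path.}
We claim that $x\in F$. If not, then $A_h(y)\le0$ for some $h\in\{05,69,78\}$. Since $A_h(y^\circ)>790m^4$, Lemma~\ref{lem:rank}(c) shows that $y_I>0$, and hence $B_I\ge0$, for some $I\in[6,\e]$. By Lemmas~\ref{lem:six}(a) and~\ref{lem:red}(b), $y\in Y$. By Lemma~\ref{lem:rank}(a), $A_{14}(y)$ and $A_{23}(y)$ are negative, so $x_{14}=x_{23}=0$. This contradicts Lemma~\ref{lem:six}(c).

Next, $B_{I_0}\le0$. Otherwise $y\in Y$ and $y_{I_0}=1$. Departures in $[3,9]$, $[4,2]$, and $[5,4]$ raise $A_h$ by at most $16(11+5+1)m^4$, and no others raise it. So for $h\in\{14,23\}$,
\begin{align*}
A_h(y)&\le A_{14}(y^\circ)+272m^4-8m^2(13m-5)(11m-4)\\
&=-13m^4-3154m^3+3257m^2-996m+82<0,
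\end{align*}
which again contradicts Lemma~\ref{lem:six}(c).

By Lemma~\ref{lem:six}(b), $B_I<0$ on $J$. If $\theta\le3/7$, then $y\in Y$, and Lemma~\ref{lem:rank}(b) shows that $x_{23}>0$ implies $x_{14}=1$. Thus
\begin{equation}\label{path}
x\in L_1\cup L_2\qquad\text{if }\theta\le3/7.
\end{equation}
The path $L_1\cup L_2$ is totally ordered coordinatewise.

\paragraph{Two or more decks.}
Let $m\ge8$. If $B_{I_0}<0$, then within $[6,\e]$ Banker can draw only at $(88,\e)$. By Lemma~\ref{lem:rank}(c), for $h\in\{14,23\}$,
\begin{align*}
A_h(y)&\ge A_{23}(y^\circ)-224m^4-m(m-1)(13m-5)(11m-4)\\
&=492m^4-3908m^3+3712m^2-1528m+234>0,
\end{align*}
so $x=(1,\ldots,1)$ and $K_{I_0}<0$. If $B_{I_0}=0$, then $K_{I_0}\ge0$ and $\theta<3/7$. In that case $x$ lies on $L_1\cup L_2$, along which $B_{I_0}$ is strictly increasing. Either way $x$ is determined by $d$ and $\alpha$. Solving for it gives
\begin{equation}\label{xB3}
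x_{14}=\min\{1,p_1\},\qquad x_{23}=\min\{1,\max\{0,p_2\}\},
\end{equation}
where
\begin{align*}
p_1&:=\frac{(12d-1)(16d^2-14d+1)+8\alpha d(112d^2-24d+1)}{32d^2(11d-1)-16\alpha d^2(12d-1)},\\
p_2&:=\frac{8\alpha d(136d^2-26d+1)-(160d^3+152d^2-26d+1)}{16d^2(22d-1)-8\alpha d^2(24d-1)}.
\end{align*}

\paragraph{One deck.}
Let $m=4$. By Table~\ref{tab:K} and Inequality~\eqref{mono}, $B_I<0$ throughout $F$ in the class $[5,4]$ and at $(04,1)$, $(13,1)$, $(22,1)$, $(59,1)$, and $(33,6)$. In $[3,9]$ and $[4,2]$, Banker strictly prefers to draw in two situations. If $\theta\le3/7$, then $K_I$ exceeds 4000 and 2100, respectively, while $N_{14,I}+N_{23,I}$ is below 3000 and 1400. If $x\in L_2$ and $\theta$ is arbitrary, then $K_I$ is at least 2532 and 920, while $N_{23,I}$ is at most 1536 and 576. The remaining sets of $U\setminus J$ appear in Table~\ref{tab:one}.

\begin{table}[H]
\caption{\label{tab:one}The terms of Equation~\eqref{B} at 14 information sets when $d=1$.}
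\[\footnotesize\arraycolsep=3pt
\begin{array}{clll|clll}
\hline
I&K_I&N_{14,I}&N_{23,I}&I&K_I&N_{14,I}&N_{23,I}\\\hline
03,8&434-2994\theta&32(10-32\theta)&24(10-32\theta)&06,6&1116-7108\theta&-32(10-4\theta)&-32(12-4\theta)\\
12,8&182-2786\theta&24(9-31\theta)&24(9-31\theta)&15,6&320-8164\theta&-24(9-3\theta)&-32(11-3\theta)\\
49,8&1282-2898\theta&24(11-31\theta)&32(11-31\theta)&24,6&266-8158\theta&-24(8-4\theta)&-24(10-4\theta)\\
58,8&642-2374\theta&32(11-31\theta)&32(11-31\theta)&79,6&1220-7548\theta&-32(10-4\theta)&-32(12-4\theta)\\
67,8&726-3098\theta&32(11-31\theta)&32(11-31\theta)&88,6&1228-7556\theta&-32(10-4\theta)&-32(12-4\theta)\\
68,1&2414-2898\theta&24(26+4\theta)&32(25+3\theta)&06,\e&2492-6084\theta&32(40-4\theta)&32(42-4\theta)\\
77,1&2794-3390\theta&24(26+4\theta)&32(25+3\theta)&88,\e&2432-6816\theta&32(38-4\theta)&32(40-4\theta)\\\hline
\end{array}
\]
\end{table}

First let $\theta\le3/7$. For each $I$ in Table~\ref{tab:one}, either $N_{14,I}$, $N_{23,I}$, $M_{14,I}$, $M_{23,I}$ have a common strict sign, or $B_I$ has one strict sign throughout $F$. Indeed, the first alternative fails only in $[3,8]$, once $\theta$ reaches the common root of $N_{14,I}$ and $N_{23,I}$. If $j\ne49$, then $B_I=K_I<0$ at that root, and $B_I$ stays negative by Inequality~\eqref{mono}. If $j=49$, then $B_I\ge K_I(3/7)=40$ from the root up to $3/7$.

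Suppose $(x',y')$ is a second equilibrium with $x'\ne x$. By Condition~\eqref{path} we may assume $x\le x'$. Choose $h$ with $x_h<x_h'$, so that $A_h(y)\le0\le A_h(y')$. The strategies $y$ and $y'$ can differ or mix only at sets satisfying the first alternative. At such a set, $B_I(x',\theta)-B_I(x,\theta)$ is nonzero with the sign of $M_{h,I}$, so $M_{h,I}(y_I'-y_I)\ge0$. Equation~\eqref{M} now forces $y'=y$ and $A_h(y)=0$. Moreover $y$ is pure, since at each such set one of $B_I(x,\theta)$ and $B_I(x',\theta)$ is nonzero.

A congruence rules this out. Let $\hat y$ be $y^\circ$ changed to stand in $[5,4]$ and at $(33,6)$. Then $A_{14}(\hat y)=14934$ and $A_{23}(\hat y)=11682$, both congruent to 2 modulo 4. The strategy $y$ differs from $\hat y$ only at sets in Table~\ref{tab:one}. Each hand $j$ there contains a value not in $h$, so $W_j(n-h)$, and hence $M_{h,I}$, is divisible by 4. Thus $A_h(y)\ne0$, and $x$ is unique.

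Now let $\theta>3/7$. By Table~\ref{tab:one}, Banker stands throughout $[3,8]$, $[4,1]$, $[5,4]$, $[6,6]$, and $[6,\e]$, except possibly at $(49,8)$, $(68,1)$, and $(77,1)$. By Lemma~\ref{lem:red}(b) and (d), any other departure that lowers $A_{14}$ or $A_{23}$ lies in $[5,5]$, and that class costs at most 2136. Equation~\eqref{M} gives
\begin{align*}
A_{14}(y)&=7702-1056\,y_{49,8}-2496\,y_{68,1}-936\,y_{77,1}+\eta_{14},\\
A_{23}(y)&=2594-1408\,y_{49,8}-3200\,y_{68,1}-1200\,y_{77,1}+\eta_{23},
\end{align*}
where $\eta_h\ge-2136$ accounts for departures outside those five classes. Hence $A_{14}(y)\ge1078$, so $x\in L_2$. On $L_2$ we have $B_{49,8}\le930-1906\theta<0$ whenever $\theta\ge1/2$.

If $\theta>5/6$, Banker stands at all three sets, so $A_{23}(y)\ge458$ and $x_{23}=1$. If $\theta\le5/6$, then $\eta_{23}=0$ by Lemma~\ref{lem:red}(c). In this case $B_{68,1}>0$ implies $A_{23}(y)<0$ and $x_{23}=0$. On the other hand, $B_{68,1}<0$ implies $\theta>1/2$, hence $A_{23}(y)\ge1394$ and $x_{23}=1$. Since $B_{68,1}$ is strictly increasing on $L_2$, these conditions determine $x$.

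\paragraph{Banker's strategy.}
For every $d$ and $\theta$, we now know that $x$ is unique and lies on $L_1\cup L_2$. If $x$ is one of the three pure strategies on this path, then $y$ is determined and pure unless some $B_I(x,\theta)=0$. By Lemma~\ref{lem:red} and Inequality~\eqref{mono}, none of these affine functions of $\theta$ vanishes identically. So only finitely many $\theta$ are excluded.

If $0<x_h<1$ for some $h$, then $A_h(y)=0$, and the arguments above show that Banker can be indifferent only in $U\setminus J$. There $M_{h,I}\ne0$. So $y$ is determined, and mixes at no more than one set, unless two of the $B_I$ vanish. For $d\ge2$ we have $B_{I_0}=0$, and Lemma~\ref{lem:six}(d) shows that a second one vanishes for only finitely many $\theta$.

For $d=1$, both sets lie in Table~\ref{tab:one}. The standing probability at which $B_I$ vanishes is $(K_I-N_{23,I})/N_{14,I}$ on $L_1$ and $K_I/N_{23,I}$ on $L_2$. On each segment these 14 ratios are distinct at $\theta=0$. So for any two of the sets, the polynomial $u_Iv_{I'}-u_{I'}v_I$ (in the notation of the proof of Lemma~\ref{lem:six}) is nonzero, and again only finitely many $\theta$ are excluded. This completes the proof of the next theorem.

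\begin{theorem}\label{thm:B3}
Under Model B3, let $d\ge1$ and $0\le\alpha\le1$. Player has exactly one equilibrium strategy. It draws at $05$, $69$, and $78$, and it either stands surely at $23$ or draws surely at $14$. If $d\ge2$, it is given by Equation~\eqref{xB3}. For each $d\ge1$, the Nash equilibrium is unique for all but finitely many $\alpha\in[0,1]$.
\end{theorem}

For $d\ge2$, then, Player passes through three regimes as $\alpha$ grows. He mixes at 14, then mixes at 23, and finally always draws on 5. When $d=6$ the transitions occur at $\alpha\approx0.175$ and $\alpha\approx0.429$. As $d\to\infty$ they tend to $5/34$ and $2/5$.

\paragraph{The exceptional values for $\alpha\le1/10$.}
Let $0\le\theta\le1/19$, and let $R_I(\theta)$ be the value of $B_I$ at Player's equilibrium strategy. We find all zeros of these functions. There are none on $J$ or off $U$.

For $d=1$, Theorem 2 of Ethier and Lee (2023) provides an equilibrium with $x\in L_1$ and $x_{14}=(4+203\alpha)/(76-42\alpha)$. Equivalently, $1-x_{14}=(36-209\theta)/(38-4\theta)\in(0.66,0.95)$, so $R_{88,\e}\equiv0$. Substitution in Table~\ref{tab:one} shows that $R_I<0$ at $(03,8)$, $(12,8)$, and $I_0$, and that $R_I>0$ at $(49,8)$ and at the listed sets with $k=1$ or $k=6$. Finally,
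\begin{align*}
(19-2\theta)R_{67,8}&=770+13878\theta-99452\theta^2>0,\\
(19-2\theta)R_{58,8}&=-826+27802\theta-100900\theta^2.
\end{align*}
The last function has one zero in $[0,1/19]$. It is interior, and the sign changes there.

For $d\ge2$, Equation~\eqref{xB3} gives $x\in L_1$ and $R_{I_0}\equiv0$, with
\[
\xi(\theta):=1-x_{14}=\frac{10m^3+38m^2-26m+4-\theta(126m^3-142m^2+42m-4)}{2m^2(11m-4-\theta m)}.
\]
On our interval $2/13<\xi<1$ and $-6<\xi'<-5$. By Inequalities~\eqref{3942}, $R_I>0$ in $[3,9]$ and $[4,2]$. In $[3,8]$ and $[4,1]$, Inequality~\eqref{mono} gives $R_I\le P_I-N_{23,I}(0)$. This is negative except at $(68,1)$, $(77,1)$, and, when $m=8$, at $(49,8)$. In the last case $\xi>0.68-6\theta$, so
\[
R_{49,8}\le4386-25666\theta-(204-672\theta)(23-67\theta)\le-306+3458\theta<0.
\]
Next, $R_{88,\e}=4m^2(1+\xi)-(2m^2+12m-20)-\theta(38m^2+36m-20)$ is decreasing, and
\[
R_{88,\e}(1/19)=\frac{608m^3-5520m^2+20724m-6840}{19(52m-19)}>0.
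\]

The remaining $R_I$ are strictly monotone, as we see from $R_I'=\partial B_I/\partial\theta-\xi'N_{14,I}$. In $[6,6]$ both terms are negative. In $[5,4]$, $R_I'<-45m^3+13m^3<0$. At $(68,1)$ and $(77,1)$, $R_I'>-59m^3+10m(m-1)(7m-2)>0$. So their zeros are determined by the signs at $\theta=0$ and $\theta=1/19$, which are recorded in Table~\ref{tab:signs}.

For $2\le d\le13$ these signs follow by substitution in Table~\ref{tab:K}. For $d\ge14$ we have $2/13<\xi(1/19)<1/5$, and $R_I(1/19)/m^3$ is
\begin{align*}
&\text{less than }5+\tfrac{173}{56}-13<0&&\text{at $(68,1)$ and $(77,1)$},\\
&\text{greater than }15-\tfrac{443}{56}-\tfrac{55}{19}-\tfrac{48}{19}>0&&\text{in }[5,4],\\
&\text{greater than }5-\tfrac{208}{56}-\tfrac{145}{19}+\tfrac{15}{13}(5.54)>0&&\text{in }[6,6].
\end{align*}
The last line uses $-N_{h,I}\ge2m(m-2)(56m/19-4)>5.54m^3$ for $h\in\{14,23\}$.

\begin{table}[H]
\caption{\label{tab:signs}The values of $d\ge2$ for which $R_I(0)$ and $R_I(1/19)$ have the indicated strict signs.}
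\begin{center}\small
\begin{tabular}{lccc}
\hline
$I$&both negative&opposite&both positive\\\hline
$(68,1)$, $(77,1)$&$\ge3$&&2\\
$(05,4)$, $(69,4)$&&2&$\ge3$\\
$(14,4)$&2--7&8, 9&$\ge10$\\
$(23,4)$&2--8&9--11&$\ge12$\\
$(33,6)$&2, 3&4--12&$\ge13$\\
$(78,4)$ and the rest of $[6,6]$&&&$\ge2$\\\hline
\end{tabular}
\end{center}
\end{table}

Counting the one for $d=1$, we have found 17 zeros of functions $R_I$ that do not vanish identically. Away from them the equilibrium is unique. Theorem 2 of Ethier and Lee (2023) exhibits multiple equilibria at 17 distinct pairs $(d,\alpha)$. So their pairs are our zeros, and at each of them Banker is indifferent at exactly one additional set $I$.

At such a pair, two coordinates of $y$ are free, subject to the linear equation $A_{14}(y)=0$. By Lemma~\ref{lem:rank}(a) and (b), every solution gives an equilibrium. The equation does not involve $\theta$, and $R_I$ changes sign. So Banker's equilibrium strategies on the two adjacent $\alpha$-intervals are solutions, one with $y_I=0$ and one with $y_I=1$. They are therefore the endpoints of the solution set. This answers the question left open by Ethier and Lee.

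\begin{theorem}\label{thm:small}
Under Model B3, let $d\ge1$ and $0\le\alpha\le1/10$. The Nash equilibrium in Theorem~2 of Ethier and Lee (2023) is the only one, except at the values $\beta_0,\ldots,\beta_5$ of $\alpha$ listed there. These number three if $d=9$, two if $d\in\{2,8,10,11\}$, one if $d\in\{1,4,5,6,7,12\}$, and zero for all other $d$. At each of them Player's equilibrium strategy is still unique, and Banker's equilibrium drawing probabilities are exactly the convex combinations of those on the two adjacent $\alpha$-intervals. In particular, the parlor game has a unique solution for every $d$.
\end{theorem}

\section{Summary}

Under Model B3, Player's five decisions at a total of 5 reduce in equilibrium to one. He draws at 05, 69, and 78, and he draws at 23 only if he always draws at 14. Under both Model B2 and Model B3, his equilibrium strategy is unique for every number of decks and every commission in $[0,1]$. For each number of decks, Banker's is unique for all but finitely many commissions. Under Model B3 with $\alpha\le1/10$, the exceptions are precisely the 17 found by Ethier and Lee. For $\alpha>1/10$, any exceptions lie among the roots of the linear and quadratic polynomials in Sections~\ref{sec:B2} and~\ref{sec:B3}; we have not listed them.

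\section*{References}
\begin{list}{}{\setlength{\leftmargin}{12pt}\setlength{\itemindent}{-12pt}\setlength{\itemsep}{0pt}}
\item Downton, F. and Lockwood, C. (1975) Computer studies of baccarat, I: Chemin-de-fer. \textit{J. Roy. Statist. Soc., Ser. A} \textbf{138} (2) 228--238.
\item Ethier, S. N. and G\'amez, C. (2013) A game-theoretic analysis of \textit{baccara chemin de fer}. \textit{Games} \textbf{4} (4) 711--737.
\item Ethier, S. N. and Lee, J. (2013) Casino \textit{baccara chemin de fer} as a bimatrix game. \url{https://arxiv.org/abs/1308.1481v1}.
\item Ethier, S. N. and Lee, J. (2023) A game-theoretic analysis of \textit{baccara chemin de fer}, II. \url{https://arxiv.org/abs/2308.00118}.
\item Foster, F. G. (1964) A computer technique for game-theoretic problems I: Chemin-de-fer analyzed. \textit{Computer J.} \textbf{7} (2) 124--130.
\item Kemeny, J. G. and Snell, J. L. (1957) Game-theoretic solution of baccarat. \textit{Amer. Math. Monthly} \textbf{64} (7) 465--469.
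\item Nash, J. (1951) Non-cooperative games. \textit{Ann. of Math.} \textbf{54} (2) 286--295.
\end{list}

\end{document}
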